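\documentclass[smallextended]{svjour3}
\usepackage{amsmath}
\usepackage{amssymb}
\allowdisplaybreaks[4]

\begin{document}

\title{Convergence of nonmonotone gradient methods on indefinite problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Nonmonotone gradient methods on indefinite problems}
\institute{}
\maketitle

\begin{abstract}
The convergence theory of nonmonotone gradient methods on quadratics rests on a positive definite Hessian. We show that this assumption can be removed if the stepsize keeps its sign. The unmodified short Barzilai--Borwein method solves every nonsingular symmetric linear system unless a stepsize is exactly zero, which happens only for a null set of starting points. With the same proviso it converges locally to every nondegenerate stationary point of a smooth function, saddle points included. An arbitrarily small lower bound on the modulus of the stepsize excludes zero stepsizes and makes the convergence $R$-linear. The long Barzilai--Borwein method, in contrast, can diverge. These results come from a property of signed stepsizes that covers a large class of gradient methods with retards. For this class we obtain a dimension-free estimate with the sharp rate $\sqrt{1-\mu^2/M^2}$, where $\mu$ is the smallest modulus of an eigenvalue and $M$ bounds the modulus of the inverse stepsize. We also show that the exact threshold for over-relaxation is the root $1.278\ldots$ of $(\omega-1)e^{\omega}=1$.
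\end{abstract}

\section{Introduction}\label{intro}
We study gradient methods for computing the stationary point $x^*=A^{-1}b$ of
\begin{equation}\label{quad}
f(x)=\frac12x^{\top}Ax-b^{\top}x,
\end{equation}
where $A\in\mathbb{R}^{n\times n}$ is symmetric and nonsingular but may be indefinite. KKT systems and quadratic min-max problems are of this form. We let $0<\mu\leqslant|\lambda_i|\leqslant L$ be bounds for the eigenvalues of $A$ and put $\kappa=L/\mu$. The iteration is
\begin{equation}\label{iter}
x_{k+1}=x_k-\alpha_kg_k,\qquad g_k=\nabla f(x_k),
\end{equation}
and the stepsize $\alpha_k$ may have either sign.

The steepest descent (SD) and minimal gradient (MG) methods take
\[
\alpha_k^{SD}=\frac{g_k^{\top}g_k}{g_k^{\top}Ag_k},\qquad
\alpha_k^{MG}=\frac{g_k^{\top}Ag_k}{g_k^{\top}A^2g_k}.
\]
Delaying these by one iteration gives the long and short stepsizes of Barzilai and Borwein (BB) \cite{BB},
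\begin{equation}\label{bb}
\alpha_k^{BB1}=\frac{s_{k-1}^{\top}s_{k-1}}{s_{k-1}^{\top}y_{k-1}}=\alpha_{k-1}^{SD},\qquad
\alpha_k^{BB2}=\frac{s_{k-1}^{\top}y_{k-1}}{y_{k-1}^{\top}y_{k-1}}=\alpha_{k-1}^{MG},
\end{equation}
with $s_{k-1}=x_k-x_{k-1}$ and $y_{k-1}=g_k-g_{k-1}$.

Much is known when $A$ is positive definite. Raydan \cite{Raydan} proved convergence of the BB method in any dimension, Friedlander et al.\ \cite{FMMR} allowed arbitrary bounded retards, and Dai and Liao \cite{DaiLiao} proved $R$-linear convergence. Li and Sun \cite{LiSun} obtained the rate $1-1/\kappa$. Recently Yang and Yuan \cite{YY1} identified $(\kappa-1)/(\kappa+1)$ as the worst asymptotic rate, and Li, Jiang and Hong \cite{LJH} showed that superlinear convergence fails on an open set of problems for every $n\geqslant4$. Whole classes of methods can be treated through Property A of Dai \cite{Dai03,HuangN}, or through the following condition of Li and Huang \cite{LiHuang}, in which $\lambda_1>0$ is the smallest eigenvalue.

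\textbf{Property B:} There are an integer $m$, a constant $M_1$ and a positive analytic weight $\psi$ such that every stepsize satisfies $\lambda_1\leqslant\alpha_k^{-1}\leqslant M_1$ and
\begin{equation}\label{propB}
\alpha_k\leqslant\alpha^{\psi}(g_{v(k)}),\qquad\text{where}\quad
\alpha^{\psi}(g)=\frac{g^{\top}\psi(A)g}{g^{\top}A\psi(A)g},
\end{equation}
for some index $v(k)$ with $k-m<v(k)\leqslant k$.

Li and Huang proved that Property B implies the $R$-linear rate $1-\lambda_1/M_1$. They also observed that this theory gives no reason to prefer one weight to another, for instance BB2 to BB1. Indeed, all fixed positive weights lead to conjugate iterations \cite{YY1}.

The indefinite case is much less understood. The MG method stalls on the cone $g^{\top}Ag=0$, so one usually turns to MINRES \cite{PS} or to its two-step restart \cite{VK}. Iteration \eqref{iter} can be made to converge with stepsizes of both signs that are computed from known or estimated spectral intervals \cite{dBR,CR}, and Shugart and Altschuler \cite{SA} have used predetermined negative stepsizes for min-max problems. Dai, Al-Baali and Yang \cite{DAY} proposed BB-like stepsizes for general symmetric systems and found one variant useful. Signed BB stepsizes also drive the spectral residual method \cite{LMR}. Its line search yields limit points at which the residual is orthogonal to its image under the Jacobian, which for \eqref{quad} is again the cone $g^{\top}Ag=0$. To our knowledge, no BB method has been proved to converge on indefinite systems of arbitrary dimension. The usual proofs start from the eigencomponent of $g_k$ belonging to $\lambda_1$, which decreases at every step. There is no such component now, because each step enlarges all components on one side of the origin.

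In this paper we introduce Property C, which asks only that a step be short enough, and of the right sign, for a fixed fraction of some recent gradient. We show that it forces $\|g_k\|$ to decay like $\prod_{j<k}(1-\mu^2\alpha_j^2)^{1/2}$, with very long steps truncated and with a constant independent of $n$. This has three consequences. First, Property B extends to indefinite problems once $\psi(z)>0$ is replaced by $z\psi(z)>0$, and we find the sharp rate and the sharp relaxation threshold for the resulting class. The choice of weight is now decisive, since BB2 belongs to the class and BB1 can diverge. Second, the unmodified BB2 method converges for every nonsingular symmetric $A$ and every starting point that does not lead to a zero stepsize. Here the retard helps: it drives the iteration away from the cone on which the MG method stalls. Third, the BB2 method is locally convergent at nondegenerate stationary points of any index.

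Section \ref{main} contains Property C, the convergence theorems and the examples showing their sharpness. Section \ref{disc} discusses extensions and the questions left open.

\section{Main results}\label{main}
An orthogonal change of variables allows us to take $A=\mathrm{diag}\{\lambda_1,\dots,\lambda_n\}$, so that the components of the gradient of \eqref{quad} obey
\[
g_{k+1}^{(i)}=(1-\alpha_k\lambda_i)g_k^{(i)}.
\]
A method stops if $g_k=0$, and we count this as convergence.

\medskip
\noindent\textbf{Property C:} The stepsizes have Property C if there are an integer $m\geqslant1$ and constants $\delta\in(0,1]$ and $\omega\geqslant1$ such that\\
(i) $\mu|\alpha_k|\leqslant\omega$ for all $k$;\\
(ii) for every $k\geqslant m-1$ with $\alpha_k\neq0$, some $v(k)\in\{k,k-1,\dots,k-m+1\}$ satisfies
\begin{equation}\label{propC}
\sum_{i:\ 0<\alpha_k\lambda_i\leqslant\omega}\big(g_{v(k)}^{(i)}\big)^2\geqslant\delta^2\|g_{v(k)}\|^2 .
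\end{equation}

For positive definite $A$, Property B implies Property C with any $\omega>1$, as Lemma \ref{mass} below shows. For indefinite $A$, a positive weight can place $\alpha_k^{-1}$ in the spectral gap around the origin. The sum in \eqref{propC} may then be empty, and the method may diverge.

\textbf{Example 1}. Let $A=\mathrm{diag}\{-1,7\}$, let $\psi$ be positive, and choose $g_0\neq0$ with $\psi(-1)(g_0^{(1)})^2=\psi(7)(g_0^{(2)})^2$. Then $\alpha^{\psi}(g_0)=1/3$, and this stepsize multiplies the two components by $4/3$ and $-4/3$. Whatever the retards, the method $\alpha_k=\alpha^{\psi}(g_{v(k)})$ therefore gives $\|g_k\|=(4/3)^k\|g_0\|$. This includes BB1. The signed geometric mean $\mathrm{sign}(s_{k-1}^{\top}y_{k-1})\|s_{k-1}\|/\|y_{k-1}\|$ of the two BB stepsizes (cf.\ \cite{DAY}) diverges in the same way from $g_0=(\sqrt5,1)^{\top}$ and $\alpha_0=1/3$.

Let $\omega_*=1.2784\ldots$ be the root of $(\omega-1)e^{\omega}=1$. For $1\leqslant\omega<\omega_*$ we fix $q>1$ and $\tau\in(0,1/2]$, depending only on $\omega$, such that
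\begin{equation}\label{qtau}
(q\omega-1)\Big(\frac{1+\tau}{1-\tau}\Big)^{q\omega/(2\tau)}\leqslant\sqrt{1-\tau^2}.
\end{equation}
This is possible because the left side tends to $(\omega-1)e^{\omega}<1$ as $q\to1$ and $\tau\to0$. For $\omega=1.1$ we take $q=1.1$ and $\tau=1/2$, since $0.21\cdot3^{1.21}<0.84<\sqrt3/2$.

All our convergence results rest on the next estimate.

\begin{theorem}\label{thmC}
Let the gradient method \eqref{iter} be applied to \eqref{quad} with stepsizes having Property C for some $\omega<\omega_*$. Then
\begin{equation}\label{est}
\|g_k\|\leqslant C\,\|g_0\|\prod_{j=0}^{k-1}\theta_j,\qquad
\theta_j=\sqrt{1-\min\{\mu^2\alpha_j^2,\tau^2\}},
\end{equation}
for all $k$, where
\[
C=\Big(\frac{(3\kappa)^m}{\delta}\Big)^{2J},\qquad J=1+\Big\lceil\frac{\ln\kappa}{\ln q}\Big\rceil .
\]
In particular, $\{g_k\}$ is bounded, and it converges to zero if $\sum_k\alpha_k^2=\infty$.
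\end{theorem}

\begin{proof}
We construct a function $V$ that is comparable to the norm and whose maximum over $m$ consecutive iterations decreases.

\emph{Step 1: a scalar inequality.} Let $\alpha_k\neq0$, and put $u=\min\{\mu|\alpha_k|,\tau\}$ and $c=\frac1{2u}\ln\frac{1+u}{1-u}$. We claim that
\begin{equation}\label{scalar}
|1-\alpha_k\lambda|\leqslant\theta_k\,e^{-c\alpha_k\lambda}\qquad\text{if }|\lambda|\geqslant\mu\text{ and }\alpha_k\lambda\leqslant q\omega .
\end{equation}
The function $\varphi(z)=(1-z)e^{cz}$ is log-concave on $(-\infty,1)$ and satisfies $\varphi(u)=\varphi(-u)=\sqrt{1-u^2}=\theta_k$. Hence $\varphi(z)\leqslant\theta_k$ whenever $z<1$ and $|z|\geqslant u$. For $1\leqslant z\leqslant q\omega$, we use \eqref{qtau} and the fact that $c$ increases with $u$ to get
\[
|\varphi(z)|\leqslant(q\omega-1)e^{cq\omega}\leqslant\sqrt{1-\tau^2}\leqslant\theta_k .
\]
Taking $z=\alpha_k\lambda$ proves \eqref{scalar}.

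\emph{Step 2: the function $V$.} For $1\leqslant i\leqslant J$ let $r_i=\mu q^{i-1}$, so that $r_J\geqslant L$. Let $P_i$ and $Q_i$ be the spectral projectors of $A$ for the intervals $(0,r_i]$ and $[-r_i,0)$. For $1\leqslant i,j\leqslant J$ define
\begin{gather*}
\Phi_{i,j}(g)=\inf_{t\in\mathbb{R}}\ \max\big\{\|e^{tA}P_ig\|,\ \|e^{tA}Q_jg\|\big\},\\
\Phi_{i,J+1}(g)=\|P_ig\|,\qquad\Phi_{J+1,j}(g)=\|Q_jg\| .
\end{gather*}
From now on $(i,j)$ ranges over $\{1,\dots,J+1\}^2$ without the pair $(J+1,J+1)$. Set
\[
V(g)=\max_{(i,j)}\ \eta^{i+j}\,\Phi_{i,j}(g),\qquad\eta=\delta(3\kappa)^{-m}.
\]
We have $\Phi_{i,j}(g)\leqslant\|g\|$ and $P_J+Q_J=I$. Therefore
\begin{equation}\label{equiv}
\eta^{2J+1}\|g\|/\sqrt2\leqslant V(g)\leqslant\eta^2\|g\| .
\end{equation}
By (i) of Property C and $\theta_k\geqslant\sqrt3/2$, we have $\|I-\alpha_kA\|\leqslant1+\omega\kappa\leqslant3\kappa\theta_k$. All the matrices involved commute, so for every $k$ and every $(i,j)$,
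\begin{equation}\label{crude}
\Phi_{i,j}(g_{k+1})\leqslant3\kappa\,\theta_k\,\Phi_{i,j}(g_k).
\end{equation}

\emph{Step 3: a comparison.} We claim that, for $1\leqslant l\leqslant J$,
\begin{equation}\label{compare}
\|P_lg\|\geqslant\delta\|g\|\quad\Longrightarrow\quad\delta\,\Phi_{i,j}(g)\leqslant\Phi_{l,j}(g)\ \text{ for all }(i,j)\text{ with }i>l .
\end{equation}
If $j=J+1$, this follows from $\Phi_{i,j}(g)\leqslant\|g\|$. If $i=J+1$, we treat $t\geqslant0$ and $t\leqslant0$ separately in the definition of $\Phi_{l,j}$ and find
\[
\Phi_{l,j}(g)\geqslant\min\{\|P_lg\|,\|Q_jg\|\}\geqslant\delta\|Q_jg\|=\delta\,\Phi_{J+1,j}(g).
\]
Now let $i,j\leqslant J$. For $t\geqslant0$ we have $\|e^{tA}P_lg\|\geqslant\|P_lg\|\geqslant\delta\,\Phi_{i,j}(g)$. For $t<0$,
\begin{align*}
\|e^{tA}(P_i-P_l)g\|^2&\leqslant e^{2tr_l}\big(\|g\|^2-\|P_lg\|^2\big)\\
&\leqslant(\delta^{-2}-1)e^{2tr_l}\|P_lg\|^2\leqslant(\delta^{-2}-1)\|e^{tA}P_lg\|^2 ,
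\end{align*}
which gives $\|e^{tA}P_lg\|\geqslant\delta\|e^{tA}P_ig\|$. Thus $\max\{\|e^{tA}P_lg\|,\|e^{tA}Q_jg\|\}\geqslant\delta\,\Phi_{i,j}(g)$ for every $t$, and \eqref{compare} follows.

\emph{Step 4: decrease of $V$.} Put $W_k=V(g_k)/(\theta_0\cdots\theta_{k-1})$ and let $k\geqslant m-1$. If $\alpha_k=0$, then $W_{k+1}=W_k$. Otherwise we write $v=v(k)$ and show that
\begin{equation}\label{W}
W_{k+1}\leqslant\max\{W_k,W_v\}.
\end{equation}
Changing the signs of $A$ and of all stepsizes changes neither the vectors $g_k$ nor $V$, so we may assume $\alpha_k>0$. Let $l$ be the smallest index with $r_l\geqslant\min\{\omega/\alpha_k,L\}$. Then \eqref{propC} gives $\|P_lg_v\|\geqslant\delta\|g_v\|$. Moreover $\alpha_kr_l\leqslant q\omega$, by (i) of Property C if $l=1$ and by minimality if $l>1$.

Suppose first that $i\leqslant l$. Then \eqref{scalar} holds for all eigenvalues in $(0,r_i]$ and for all negative eigenvalues. Hence, for every $t$ and every $j\leqslant J$,
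\begin{align*}
\|e^{tA}P_ig_{k+1}\|&\leqslant\theta_k\|e^{(t-c\alpha_k)A}P_ig_k\|,\\
\|e^{tA}Q_jg_{k+1}\|&\leqslant\theta_k\|e^{(t-c\alpha_k)A}Q_jg_k\| .
\end{align*}
The infimum over $t$ absorbs the shift, so $\Phi_{i,j}(g_{k+1})\leqslant\theta_k\Phi_{i,j}(g_k)$. The same holds for $j=J+1$, by the first inequality with $t=0$. Therefore
\[
\eta^{i+j}\Phi_{i,j}(g_{k+1})\leqslant\theta_kV(g_k).
\]
Suppose next that $i>l$. Applying \eqref{crude} $k+1-v\leqslant m$ times and then \eqref{compare} to $g_v$, we obtain
\[
\eta^{i+j}\Phi_{i,j}(g_{k+1})\leqslant\theta_v\cdots\theta_k\,\frac{(3\kappa)^m\eta}{\delta}\,\eta^{l+j}\Phi_{l,j}(g_v)\leqslant\theta_v\cdots\theta_k\,V(g_v).
\]
The two cases together prove \eqref{W}.

By \eqref{crude}, $W_k\leqslant(3\kappa)^{m-1}V(g_0)$ for $k\leqslant m-1$, and \eqref{W} extends this bound to all $k$. Finally, \eqref{equiv} and $\sqrt2\,(3\kappa)^{m-1}\eta\leqslant1$ give \eqref{est} with $C=\eta^{-2J}$.\qed
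\end{proof}

\begin{remark}
For two eigenvalues $\lambda_1<0<\lambda_2$, the infimum in Step 2 equals
\[
|g^{(1)}|^{\lambda_2/(\lambda_2-\lambda_1)}\,|g^{(2)}|^{-\lambda_1/(\lambda_2-\lambda_1)} .
\]
A small step changes the logarithm of this quantity by $O(\alpha_k^2)$. So the condition $\sum_k\alpha_k^2=\infty$ is also necessary for $g_k\to0$, provided that one component on each side of the origin never vanishes. A geometric mean of the two extreme components, with other exponents, was used by Yang and Yuan \cite{YY1,YY2} in the definite case. Minimizing a norm along the orbit of a group is a device of Kempf and Ness \cite{KN}. The case distinction in Step 4 descends from the componentwise arguments in \cite{Raydan,Dai03,LiSun,LiHuang}.
\end{remark}

To verify Property C we use weights that have the sign of their argument. We call $\psi$ \emph{$\chi$-admissible} if all the numbers $\lambda_i\psi(\lambda_i)$ are positive and the ratio of any two is at most $\chi$. For odd $\rho$, the weight $\psi(z)=z^{\rho}$ is $\kappa^{|\rho+1|}$-admissible. In particular, the weight $\psi(z)=z$ of the MG and BB2 methods is $\kappa^2$-admissible. Example 1 rules out all even $\rho$.

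\begin{lemma}\label{mass}
Let $\psi$ be $\chi$-admissible, $g\neq0$, $\omega_0\geqslant1$ and $0<h\leqslant1$. Suppose that $\alpha\neq0$ and $\xi$ satisfy
\[
|\xi-\alpha^{\psi}(g)|\leqslant\frac{h}{2L},\qquad\alpha\xi\geqslant0,\qquad|\alpha|\leqslant\max\Big\{\omega_0|\xi|,\frac1L\Big\}.
\]
Then, with $S=\{i:0<\alpha\lambda_i\leqslant(1+h)\omega_0\}$,
\[
\sum_{i\in S}\big(g^{(i)}\big)^2\geqslant\frac{h}{4\kappa\chi}\|g\|^2 .
\]
\end{lemma}

\begin{proof}
Let $(p_i)$ be the probability vector proportional to $\lambda_i\psi(\lambda_i)(g^{(i)})^2$, and put $p=\sum_{i\in S}p_i$. Then $\alpha^{\psi}(g)=\sum_ip_i/\lambda_i$. By symmetry we may assume $\alpha>0$, so that $\xi\geqslant0$.

If $i\in S$, then $1/\lambda_i-\xi\leqslant1/\mu$. If $\lambda_i<0$, then $1/\lambda_i-\xi\leqslant-h/L$. For any other $i$ we have $\alpha>(1+h)\omega_0/\lambda_i>1/L$. This forces $\xi\geqslant\alpha/\omega_0>(1+h)/\lambda_i$, and again $1/\lambda_i-\xi\leqslant-h/L$. Hence
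\[
-\frac{h}{2L}\leqslant\sum_ip_i\Big(\frac1{\lambda_i}-\xi\Big)\leqslant\frac p\mu-(1-p)\frac hL ,
\]
which gives $p\geqslant h/(2\kappa+2h)\geqslant h/(4\kappa)$. The result follows because $p\leqslant\chi\sum_{i\in S}(g^{(i)})^2/\|g\|^2$.\qed
\end{proof}

We can now state the indefinite counterpart of the theorem of Li and Huang. The weight and the retard may change at every iteration, so alternate, cyclic and adaptive schemes built from admissible weights are included.

\begin{theorem}\label{thmB}
Let the gradient method \eqref{iter} be applied to \eqref{quad}, and fix $m$, $\chi$ and $\omega_0\geqslant1$. Suppose that for every $k$ there are a $\chi$-admissible weight $\psi_k$ and an index $v(k)$ with $\max\{k-m+1,0\}\leqslant v(k)\leqslant k$ such that $\xi_k=\alpha^{\psi_k}(g_{v(k)})$ satisfies
\begin{equation}\label{signedB}
\alpha_k\xi_k\geqslant0,\qquad|\alpha_k|\leqslant\max\{\omega_0|\xi_k|,1/L\}.
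\end{equation}
\begin{enumerate}
\item[(i)] If $\omega_0<\omega_*$, then $\{g_k\}$ is bounded. It converges to zero if $\sum_k\alpha_k^2=\infty$, and it does so $R$-linearly if $\inf_k|\alpha_k|>0$.
\item[(ii)] If $\omega_0=1$ and $|\alpha_k|\geqslant1/M$ for all $k$, where $M\geqslant2\mu$, then
\[
\|g_k\|\leqslant C\Big(1-\frac{\mu^2}{M^2}\Big)^{k/2}\|g_0\|,\qquad C=\big(40\kappa\chi(3\kappa)^{2m}\big)^{J},
\]
with $J=1+\lceil\ln\kappa/\ln1.1\rceil$. This rate is attained.
\item[(iii)] For every $\omega_0>\omega_*$ there is a two-dimensional problem on which a method satisfying \eqref{signedB}, with $\psi_k(z)=z$ and some $m$, gives $\|g_k\|\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Choose $h\in(0,1]$ with $\omega=(1+h)\omega_0<\omega_*$. Since $\xi_k$ is a mean of the numbers $1/\lambda_i$, we have $\mu|\alpha_k|\leqslant\omega_0$. Lemma \ref{mass} gives \eqref{propC} with $\delta^2=h/(4\kappa\chi)$, and Theorem \ref{thmC} applies.

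(ii) Taking $h=0.1$, $q=1.1$ and $\tau=1/2$ in the same argument gives the bound. To see that the rate is attained, apply the MG method with $A=\mathrm{diag}\{-\mu,\mu\}$. If $g_k=(a_1,a_2)^{\top}$, then
\[
\mu\alpha_k=\frac{a_2^2-a_1^2}{a_1^2+a_2^2},\qquad g_{k+1}=\frac{2a_1a_2}{a_1^2+a_2^2}\,(a_2,a_1)^{\top}.
\]
It follows that
\begin{equation}\label{MGslow}
\alpha_k=(-1)^k\alpha_0,\qquad\|g_k\|=(1-\mu^2\alpha_0^2)^{k/2}\|g_0\|,
\end{equation}
and $g_0$ can be chosen so that $\alpha_0=1/M$.

(iii) Fix $w$ with $\omega_*<w<\min\{\omega_0,2\}$. Since $(w-1)e^w>1$, there are an integer $p\geqslant1$ and $t_0\in(0,1)$ with $pt_0<w$ and $(w-1)(1+t_0)^p>1$. Let $A=\mathrm{diag}\{-\mu,1\}$. One step of size $w$ and $p$ steps of size $-t$ multiply the moduli of the two components by
\[
\rho_1(t)=(1+w\mu)(1-t\mu)^p,\qquad\rho_2(t)=(w-1)(1+t)^p .
\]
We fix $\mu\in(0,1)$ so small that $1<\rho_1(t_0)<\rho_2(t_0)$. As $\rho_2(0)<1<\rho_1(0)$ and $\rho_1$ decreases on $[0,t_0]$, some $t\in(0,t_0)$ satisfies $\rho_1(t)=\rho_2(t)>1$.

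Choose $g_0$ with nonzero components and so close to $(0,1)^{\top}$ that $\alpha_0^{MG}\geqslant w/\omega_0$. After $R$ steps of size $w$ we have $\alpha_R^{MG}\to-1/\mu$ as $R\to\infty$, so we can fix $R$ with $\alpha_R^{MG}\leqslant-t$. Now repeat the cycle consisting of $R$ steps of size $w$ followed by $Rp$ steps of size $-t$. Each cycle multiplies both moduli by $\rho_1(t)^R>1$. Thus $\|g_k\|\to\infty$ and the sequence $\{\alpha_k^{MG}\}$ is periodic. Condition \eqref{signedB} holds with $m=Rp$ and with $v(k)$ the first index of the current run of equal stepsizes.\qed
\end{proof}

A lower bound on $|\alpha_k|$ can be enforced without any knowledge of the spectrum. In the next rule $Ay_{k-1}=Ag_k-Ag_{k-1}$, so an iteration still costs one matrix-vector product. Here and below, $\mathrm{sign}(0)$ may be taken as either $1$ or $-1$.

\begin{corollary}\label{free}
Let the gradient method \eqref{iter} be applied to \eqref{quad} with $\alpha_0=\|g_0\|/\|Ag_0\|$ and
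\[
\alpha_k=\mathrm{sign}(\alpha_k^{BB2})\max\Big\{|\alpha_k^{BB2}|,\frac{\|y_{k-1}\|}{2\|Ay_{k-1}\|}\Big\},\qquad k\geqslant1 .
\]
Then, for every $x_0$ and with $J$ as in Theorem \ref{thmB}(ii),
\[
\|g_k\|\leqslant(3\kappa)^{8J}\Big(1-\frac1{4\kappa^2}\Big)^{k/2}\|g_0\| .
\]
\end{corollary}

\begin{proof}
We have $1/(2L)\leqslant|\alpha_k|\leqslant1/\mu$. We check \eqref{propC} with $v(k)=k-1$ and
\begin{equation}\label{bbconst}
m=2,\qquad\omega=1.1,\qquad\delta^2=1/(40\kappa^3),
\end{equation}
for which Theorem \ref{thmC} has $\tau=1/2$ and $C\leqslant(3\kappa)^{8J}$. If $\alpha_k=\alpha_k^{BB2}$, this is Lemma \ref{mass}. Otherwise assume by symmetry that $\alpha_k>0$, and let $(p_i)$ be the probability vector proportional to $(\lambda_ig_{k-1}^{(i)})^2$. Then $\sum_ip_i(\alpha_k\lambda_i)^2=1/4$, so the indices with $|\alpha_k\lambda_i|>1$ have total weight at most $1/4$. If $p$ is the total weight of those with $0<\alpha_k\lambda_i\leqslant1$, then
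\[
0\leqslant\alpha_k^{BB2}=\sum_i\frac{p_i}{\lambda_i}\leqslant\frac p\mu+\frac{\alpha_k}4-\Big(\frac34-p\Big)\alpha_k .
\]
Hence $p\geqslant1/(4\kappa+2)$, and \eqref{propC} follows as in the last line of the proof of Lemma \ref{mass}.\qed
\end{proof}

We turn to the BB2 method itself. It is convenient to write it as
\begin{equation}\label{bb2}
\alpha_k=\mathrm{sign}(\alpha_k^{BB2})\max\{|\alpha_k^{BB2}|,\alpha_{\min}\},\qquad k\geqslant1,
\end{equation}
with $0\leqslant\alpha_{\min}\leqslant1/L$, where $\alpha_{\min}=0$ gives the unmodified method. The method \emph{breaks down} if $\alpha_k=0$ while $g_k\neq0$, because the next quotient in \eqref{bb} is then undefined.

In view of Theorem \ref{thmC}, what remains is to show that the stepsizes cannot stay small. For the MG method they can stay as small as we like, by \eqref{MGslow}. Small BB2 stepsizes, however, nearly obey $\alpha_{k+2}=\alpha_{k+1}-2\alpha_k$, the unstable recurrence familiar from the two-dimensional analysis in \cite{BB}. We call a stepsize \emph{small} if $L|\alpha_k|\leqslant1/10$ and \emph{large} otherwise. The next lemma is stated so as to cover nonquadratic functions too. For a symmetric nonsingular $B$ and $g\neq0$ we write $\xi(g,B)=g^{\top}Bg/\|Bg\|^2$.

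\begin{lemma}\label{escape}
Let $\alpha_j,\dots,\alpha_k$ be consecutive small nonzero stepsizes of the method \eqref{bb2}, with $g_j\neq0$. Suppose that $y_i=A_is_i$ for $j\leqslant i<k$, where $A_i$ is symmetric and nonsingular with $\|A_i\|\leqslant L$. Suppose also that, for $j\leqslant i<k-1$, the numbers $e_i=\xi(g_{i+1},A_{i+1})-\xi(g_{i+1},A_i)$ satisfy
\begin{equation}\label{ei}
|e_i|\leqslant(|\alpha_i|+|\alpha_{i+1}|)/100 .
\end{equation}
Then
\begin{equation}\label{geom}
L|\alpha_i|\leqslant\frac1{10}\Big(\frac23\Big)^{\lfloor(k-i)/3\rfloor}\qquad\text{for }j\leqslant i\leqslant k .
\end{equation}
In particular, $\sum_{i=j}^kL|\alpha_i|<1$.
\end{lemma}

\begin{proof}
Put $\xi_i=\xi(g_i,A_i)=\alpha_{i+1}^{BB2}$. Expanding $g_{i+1}^{\top}A_ig_{i+1}$ with $g_{i+1}=(I-\alpha_iA_i)g_i$, and writing $z_i=A_ig_i/\|A_ig_i\|$, we get
\begin{equation}\label{rec}
\xi_{i+1}=\frac{\xi_i-c_i\alpha_i}{D_i}+e_i,\qquad c_i=2-\alpha_iz_i^{\top}A_iz_i,\quad D_i=\|(I-\alpha_iA_i)z_i\|^2 .
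\end{equation}
Here $c_i\geqslant1.9$ and $0.81\leqslant D_i\leqslant1+2.1L|\alpha_i|\leqslant1.21$.

By backward induction it suffices to show, for $j\leqslant i\leqslant k-3$, that one of $|\alpha_{i+1}|$, $|\alpha_{i+2}|$, $|\alpha_{i+3}|$ is at least $1.5|\alpha_i|$. By symmetry let $a=\alpha_i>0$, and suppose that $|\alpha_{i+1}|,|\alpha_{i+2}|<1.5a$. Then $|e_i|,|e_{i+1}|\leqslant0.03a$. Since $1.9/1.21>1.57$, \eqref{rec} gives
\[
\xi_{i+1}\leqslant1.24\max\{\xi_i,0\}-1.54a .
\]
As $|\xi_{i+1}|\leqslant|\alpha_{i+2}|<1.5a$, we must have $\xi_i>0$. Thus $a'=\alpha_{i+1}\geqslant\xi_i>0$, and $D_{i+1}\leqslant1+0.21a'/a$ because $La\leqslant0.1$. A second use of \eqref{rec} gives
\[
\xi_{i+2}\leqslant-\frac{1.54a+0.66a'}{1+0.21a'/a}+0.03a\leqslant-1.51a .
\]
Hence $|\alpha_{i+3}|\geqslant1.5a$.\qed
\end{proof}

\begin{theorem}\label{thmBB}
Let the method \eqref{bb2} be applied to \eqref{quad}, where $A$ is any nonsingular symmetric matrix.
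\begin{enumerate}
\item[(i)] Let $\alpha_{\min}=0$. For every $x_0$ and $\alpha_0$, either the method breaks down or $x_k\to x^*$. If $\alpha_0=\alpha_0^{MG}$, the points $x_0$ from which it breaks down form a set of Lebesgue measure zero.
\item[(ii)] Let $0<\alpha_{\min}\leqslant1/L$ and $\alpha_{\min}\leqslant|\alpha_0|\leqslant1/\mu$. Then, for every $x_0$,
\[
\|g_k\|\leqslant(3\kappa)^{8J}\Big(1-\frac1{100\kappa^2}\Big)^{\lfloor k/T\rfloor/2}\|g_0\|,\qquad
T=1+3\Big\lceil\log_{3/2}\frac1{L\alpha_{\min}}\Big\rceil ,
\]
with $J$ as in Theorem \ref{thmB}(ii). Thus $\|g_k\|\leqslant\varepsilon\|g_0\|$ holds after
\[
O\Big(\kappa^2\,\ln\frac2{L\alpha_{\min}}\,\Big(\ln\frac1\varepsilon+\ln^2(2\kappa)\Big)\Big)
\]
iterations, where the implied constant is absolute.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose that the method neither stops nor breaks down. We have $|\alpha_k|\leqslant1/\mu$ for $k\geqslant1$, and in (i) we may assume the same for $k=0$ by discarding the first iteration. By Lemma \ref{mass}, Property C holds with the constants \eqref{bbconst}. So \eqref{est} holds with $C\leqslant(3\kappa)^{8J}$, and every large stepsize contributes a factor $\theta_k\leqslant(1-1/(100\kappa^2))^{1/2}$.

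Lemma \ref{escape} applies with $A_i=A$ and $e_i=0$. If all stepsizes from some index $j$ on were small, letting $k\to\infty$ in \eqref{geom} would give $\alpha_j=0$. Hence infinitely many stepsizes are large, and $g_k\to0$. If $\alpha_{\min}>0$, then \eqref{geom} shows that any $T$ consecutive stepsizes include a large one. This proves (ii).

It remains to prove the claim about breakdown, for which we may assume that $A$ is indefinite. Define the stepsizes by $\alpha_0=\xi(g_0,A)$ and $\alpha_{k+1}=\xi(g_k,A)$, which agrees with \eqref{bb2} up to a breakdown. Each $\alpha_k$ is a quotient of polynomials in $g_0$ whose denominator is positive as long as the preceding gradients are nonzero. Pick $\bar g\neq0$ with $\bar g^{\top}A\bar g=0$. For $g_0=\bar g$ we have $\alpha_k=0$ and $g_k=\bar g$ for all $k$. For fixed $k$ and $g_0\to\bar g$, the identity \eqref{rec} gives by induction
\[
\alpha_k=n_k\alpha_0+O(\alpha_0^2),\qquad n_0=n_1=1,\quad n_{k+2}=n_{k+1}-2n_k .
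\]
Every $n_k$ is odd, and $\alpha_0$ does not vanish identically near $\bar g$. So the numerator of $\alpha_k$ is a nonzero polynomial. Breakdown can occur only on the union of the zero sets of these countably many polynomials, which is a null set.\qed
\end{proof}

\begin{remark}
Theorem \ref{thmBB}(i) fails for BB1 on an open set. To see this we use a computer-assisted result of \cite[Certificate 5.1 and Sects.\ 6--7]{LJH}, which is needed nowhere else in this paper. The BB1 method updates $a=\alpha_k^{-1}$ and $p_i=(g_k^{(i)})^2/\|g_k\|^2$ by
\[
a\mapsto\sum_i\lambda_ip_i,\qquad p_i\mapsto\frac{p_i(a-\lambda_i)^2}{\sum_jp_j(a-\lambda_j)^2}.
\]
For a spectrum $\bar\lambda=(1,\,1.878\ldots,\,2.712\ldots,\,4)$, this map has a linearly stable cycle of period seven on which $a$ takes values $a_1=1.333\ldots,a_2,\dots,a_7$. An orbit with $\alpha_0=\alpha_0^{SD}$ and all $p_i>0$ lands on the cycle after 15 steps, and $a$ never equals an eigenvalue along it.

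The map commutes with a common shift of $a$ and the $\lambda_i$. Choose $\sigma$ close to $a_1$ and different from the finitely many values of $a$ on that orbit. Then $\mathrm{diag}\{\bar\lambda_i-\sigma\}$ is indefinite, and one period multiplies $|g^{(i)}|$ by $\prod_{t=1}^7|a_t-\bar\lambda_i|/|a_t-\sigma|$. This exceeds $2$ if $\sigma$ is close enough to $a_1$. A linearly stable cycle and its basin persist under small perturbations. Hence BB1 diverges geometrically for an open set of pairs $(A,x_0)$ with $A$ symmetric of order four.
\end{remark}

Our last theorem concerns nonquadratic functions. As in \cite{DHSZ}, we compare the iteration with that for the quadratic model. The comparison here must cover arbitrarily long runs of small stepsizes, and Lemma \ref{escape} makes this possible.

\begin{theorem}\label{thmloc}
Let $f$ have a Lipschitz continuous Hessian near a stationary point $x^*$, and let the eigenvalues of $A=\nabla^2f(x^*)$ satisfy $0<\mu<|\lambda_i|<L$. Then $x^*$ has a neighbourhood with the following property. If $x_0$ lies in it, $0\leqslant\alpha_{\min}\leqslant1/L$ and $\alpha_{\min}\leqslant|\alpha_0|\leqslant1/\mu$, then either the method \eqref{bb2} breaks down or $x_k\to x^*$. If $\alpha_{\min}>0$, there is no breakdown and the convergence is $R$-linear with rate $2^{-1/(NT)}$, where $T$ is as in Theorem \ref{thmBB} and $N=O(\kappa^2\ln^2(2\kappa))$.
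\end{theorem}

\begin{proof}
Let $m$, $\omega$ and $\delta$ be given by \eqref{bbconst}, and let $C$ be the constant of Theorem \ref{thmC} with $\delta/2$ in place of $\delta$. Let $N$ be the least integer with $C(1-1/(100\kappa^2))^{N/2}\leqslant1/4$, and put $K=(N+1)(\kappa+1)$.

For $\zeta>0$, take a closed ball $U$ of radius $r$ around $x^*$ on which the Hessian is Lipschitz, $\|\nabla^2f-A\|\leqslant\zeta$ and $\|\nabla f\|\leqslant\zeta$. For iterates in $U$ we have $y_i=A_is_i$ with $A_i=\int_0^1\nabla^2f(x_i+ts_i)\,dt$. Moreover $\|A_i-A\|\leqslant\zeta$, and $\|A_{i+1}-A_i\|$ is at most a constant times $\|s_i\|+\|s_{i+1}\|\leqslant\zeta(|\alpha_i|+|\alpha_{i+1}|)$. The function $\xi(g,B)$ is Lipschitz in $B$ near $A$, uniformly in $g$. We can therefore fix $\zeta$ so small that $\zeta Ke^K/L\leqslant\delta/8$ and that the following hold while the iterates stay in $U$.
\begin{enumerate}
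\item[(a)] $\|A_i\|\leqslant L$, $\|A_i^{-1}\|\leqslant1/\mu$, $|\alpha_{i+1}|\leqslant1/\mu$ and $\|x_i-x^*\|\leqslant\|g_i\|/\mu$.
\item[(b)] Inequality \eqref{ei} holds, so Lemma \ref{escape} applies.
\item[(c)] $|\alpha_{i+1}^{BB2}-\xi(g_i,A)|\leqslant1/(20L)$. By Lemma \ref{mass} we then have $\|E_ig_i\|\geqslant\delta\|g_i\|$, where $E_i$ is the spectral projector of $A$ for $\{\lambda:0<\alpha_{i+1}\lambda\leqslant\omega\}$.
\end{enumerate}

Suppose that the method neither stops nor breaks down. Let $j$ be an index with
\begin{equation}\label{start}
x_j\in U,\qquad|\alpha_j|\leqslant1/\mu,\qquad\|g_j\|\leqslant\mu re^{-K}/2 .
\end{equation}
We claim that, as long as $\alpha_j,\dots,\alpha_{k-1}$ include at most $N$ large stepsizes,
\begin{equation}\label{stay}
x_k\in U,\qquad\sum_{i=j}^{k-1}L|\alpha_i|\leqslant K,\qquad\|g_k\|\leqslant e^K\|g_j\| .
\end{equation}
Indeed, if this holds up to index $k-1$, then (a) gives $\|x_k-x^*\|\leqslant2\|g_{k-1}\|/\mu\leqslant r$. Each large stepsize contributes at most $\kappa$ to the sum. By (b), each of the at most $N+1$ runs of small stepsizes contributes less than $1$. The last inequality follows from $\|g_{i+1}\|\leqslant(1+L|\alpha_i|)\|g_i\|$.

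By \eqref{geom}, every run of small stepsizes in this range is finite. So there is an index $k$ for which $\alpha_{k-1}$ is the $N$th large stepsize from $j$ on, and $k-j\leqslant NT$ if $\alpha_{\min}>0$. We show that
\begin{equation}\label{half}
\|g_i\|\leqslant\|g_j\|/2\qquad\text{for some }i\text{ with }j<i\leqslant k .
\end{equation}
Assume the contrary. Define $\hat g_j=g_j$ and $\hat g_{i+1}=(I-\alpha_iA)\hat g_i$, using the same stepsizes. Replacing the factors $I-\alpha_iA_i$ by $I-\alpha_iA$ one at a time and using \eqref{stay}, we get
\[
\|\hat g_i-g_i\|\leqslant\frac{\zeta K}{L}e^K\|g_j\|\leqslant\frac\delta8\|g_j\|\leqslant\frac\delta4\|g_i\|,\qquad j\leqslant i\leqslant k .
\]
Together with (c), this gives $\|E_i\hat g_i\|\geqslant\frac34\delta\|g_i\|\geqslant\frac12\delta\|\hat g_i\|$ for $j\leqslant i<k$. Thus the sequence $\hat g_j,\dots,\hat g_k$, continued by zero stepsizes, has Property C with $\delta/2$ in place of $\delta$. Theorem \ref{thmC} yields $\|\hat g_k\|\leqslant\|g_j\|/4$. Then $\|g_k\|\leqslant3\|g_j\|/8$, a contradiction.

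If $x_0$ is close enough to $x^*$, then \eqref{start} holds for $j=0$. The index $i$ in \eqref{half} satisfies \eqref{start} again, so the argument can be repeated indefinitely. By \eqref{stay} and (a), $g_k\to0$ and $x_k\to x^*$. If $\alpha_{\min}>0$, we obtain $\|g_k\|\leqslant e^K2^{-\lfloor k/(NT)\rfloor}\|g_0\|$.\qed
\end{proof}

\section{Some discussions}\label{disc}
We have shown that nonmonotone gradient methods do not need a definite Hessian. It is enough that the stepsize be a delayed mean of the inverse eigenvalues, as the BB2 stepsize is, and that it not stay small. In the definite case the reciprocal of a mean of the eigenvalues is also such a mean, which is why the two BB methods share one theory there. In the indefinite case they behave differently.

Several extensions are immediate. The bounds for $g_k$ carry over to the iterates and function values of \eqref{quad} through
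\[
\|x_k-x^*\|\leqslant\frac{\|g_k\|}{\mu},\qquad|f(x_k)-f(x^*)|\leqslant\frac{\|g_k\|^2}{2\mu}.
\]
If $A$ is singular and $Ax=b$ is consistent, then all gradients lie in the range of $A$. The results for quadratics then hold with $\mu$ a lower bound for the moduli of the nonzero eigenvalues, and the limit is the solution nearest to $x_0$. This covers unconstrained bilinear games that have a saddle point. Apart from the statement about null sets, the proofs for quadratics use only the spectral calculus, so they remain valid for bounded invertible self-adjoint operators on a Hilbert space.

Theorem \ref{thmloc} applies to the Lagrangian of a smooth equality constrained problem, viewed as a function of the variables and multipliers together. Its Hessian is nonsingular at any KKT point with independent constraint gradients that satisfies the second order sufficient condition. So BB2 converges locally there without a penalty term. The theorem also has a consequence for minimization: if negative BB2 stepsizes are accepted, every nondegenerate saddle point attracts nearby iterates, as it does for Newton's method.

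Two questions remain open. First, for the unmodified BB2 method we have proved convergence but not $R$-linear convergence. No linear bound can hold uniformly in $x_0$, since the proof of Theorem \ref{thmBB} shows that a start near the cone $g^{\top}Ag=0$ delays progress arbitrarily long. We do not know whether the convergence is $R$-linear for almost every $x_0$. Second, our iteration bounds are of order $\kappa^2$ up to logarithms. This is the order of steepest descent on $A^2x=Ab$, whereas MINRES needs order $\kappa$. Theorem \ref{thmB}(ii) shows that $\kappa^2$ cannot be improved for the whole class, but we do not know whether it is the true order for BB2 itself.

\end{document}
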